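# Fisher consistent U-estimates in binary index and transformation models are rank estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A U-estimate maximizes a U-statistic. We study which U-statistics can be used in binary index models and nonparametric transformation models. The kernel may have any fixed order and any locally bounded measurable form, but contains no auxiliary parameters. It must be Fisher consistent whatever the transformation and the distributions of the covariates, error and censoring time.

For binary, current status and right-censored data, we prove that such a kernel depends on the coefficient only through the ranks of the fitted indices. Each of its jumps is a multiple of the classical pairwise comparison. For uncensored data, it depends on the coefficient only through the ranks of the index differences. Hence no nontrivial kernel is continuous or concave in the coefficient.

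Under a unique maximum and standard differentiability conditions, all these estimates are asymptotically normal. In the censored model they obey a common variance bound, which can exceed the semiparametric bound by an arbitrarily large factor. The proofs rest on a completeness theorem for the $k$-sample transformation model.

**Keywords:** U-estimate; Fisher consistency; rank correlation; completeness; Sidon set; censoring

## 1. Introduction

Given iid observations $O_1,\dots,O_n$, a U-estimate of a regression coefficient $\beta$ is a maximizer of

$$H_n(b)=\binom nm^{-1}\sum_{i_1<\dots<i_m}h(b;O_{i_1},\dots,O_{i_m}).$$

We call $h$ the kernel and $m$ its order. Consider a latent response

$$T=\gamma(\beta^TZ+\varepsilon),\tag{1}$$

where the increasing function $\gamma=g^{-1}$ and the distribution $F$ of $\varepsilon$ are unknown. Times are recorded on the real line, for example on the log scale. There are three standard ways of observing (1).

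**Model I (binary data).** We observe $Z$ and $Y=I(T>0)$. Put $\psi(O_1,O_2)=Y_1-Y_2$. The maximum rank correlation estimate [2, 3], which also maximizes the empirical AUC, has kernel

$$\psi(O_1,O_2)\operatorname{sgn}\{b^T(Z_1-Z_2)\}.\tag{2}$$

The accelerated failure time model with current status data is the special case in which the first covariate is minus the log inspection time. There (2) gives the estimate of Aragón and Quiroz [4].

**Model II (right-censored data).** We observe $Z$, $V=T\wedge C$ and $\Delta=I(T\le C)$, where $C$ may depend on $Z$. Put

$$\psi(O_1,O_2)=\Delta_2I(V_1>V_2)-\Delta_1I(V_2>V_1).$$

Then (2) gives the partial rank estimate of Khan and Tamer [5].

**Model III (uncensored data).** We observe $(T,Z)$. Besides the pairwise estimates of [2, 6], one can use the pairwise-difference estimates of Abrevaya [7]. An example is the symmetrization of

$$\{\operatorname{sgn}(T_1-T_2)-\operatorname{sgn}(T_3-T_4)\}\operatorname{sgn}\{b^T(Z_1-Z_2-Z_3+Z_4)\}.\tag{3}$$

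In their study of penalized variable selection, Song and Ma [1] observe that the same indicator of index order recurs throughout this literature. They replace it by a sigmoid for computation, and they require a continuous "anchor" covariate. They also report that they could not treat their examples under one set of assumptions.

These observations raise a basic question. Are the indicator and its drawbacks peculiar to the known estimates, or are they forced? A different kernel, perhaps of high order, might conceivably be smooth, work with discrete covariates, or be efficient.

Subsequent work has studied particular kernels, for example in increasing dimension [8]. Other work avoids (2) by restricting the covariate distribution [9, 10] or by estimating a nuisance function [11]. Characterizations of all consistent objective functions are known for M-estimates of means, quantiles and related functionals [12–14]. Losses involving several observations were studied in [15]. The closest impossibility result we know shows that certain ranking losses have no convex calibrated surrogate [16]. It concerns unrestricted scores and a prescribed ranking loss. To our knowledge, the Fisher consistent kernels for (1) have not been described, even at order two.

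In this article we prove the following for Fisher consistent kernels of every order.

1. The coefficient can enter only through the signs that appear in (2), or in (3) for Model III. In Models I and II, the comparison $\psi$ is forced as well.
2. On a finite design with no ties among the indices (among their differences, in Model III), no kernel identifies more than (2) or (3) does. In this sense the hierarchy of U-estimates stops at order two in Models I and II, and at order four in Model III.
3. Under the regularity conditions of Section 4, one limit theorem covers all these estimates. In Model II, none can improve on the information bound of the much larger single-index model.

Section 2 gives the structure theorems. Section 3 draws consequences for smoothing and variable selection. Asymptotic properties are in Section 4 and a discussion is in Section 5. Proofs are in the appendices.

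## 2. Fisher consistent U-estimates

As in [1], $Z\in\mathbb R^{d+1}$ and coefficients have the form $b=(1,\theta^T)^T$. Here $\theta$ ranges over a nonempty open convex set $\Theta\subset\mathbb R^d$, with $d\ge1$. Let $\mathcal B$ be the set of these $b$. Let $\mathcal P_\beta$ consist of the distributions generated by (1) under the following assumptions.

- **A1** $(C,Z)$ has a bounded density with compact support.
- **A2** $\varepsilon$ is independent of $(C,Z)$ and has a smooth positive density $f$ with $\int|f'|<\infty$.
- **A3** $\gamma$ is smooth and bounded, and $\gamma'>0$.

The variable $C$ plays no role in Models I and III. A *kernel* is a Borel function $h(b;\mathbf o)$ that is symmetric in $\mathbf o=(o_1,\dots,o_m)$ and bounded on compact sets. Write $H_P(b)=E_Ph(b;O_1,\dots,O_m)$. The kernel is *Fisher consistent* if

$$H_P(\beta)\ge H_P(b)\quad\text{for all }\beta,b\in\mathcal B\text{ and }P\in\mathcal P_\beta.\tag{4}$$

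Uniqueness of the maximizer is not required. Condition (4) is necessary for consistency throughout the model whenever $H_n$ converges uniformly to a continuous limit, also in the presence of a uniformly vanishing penalty.

For bounded kernels, (4) passes to limits in total variation. It therefore follows from the same requirement with $\gamma$ onto $\mathbb R$ and everywhere positive covariate densities, which satisfy the anchor assumption of [1].

For $\mathbf z=(z_1,\dots,z_m)$, define the *pattern* $\pi(b,\mathbf z)$ as the list of signs of

$$b^T(z_i-z_j)\ \text{ in Models I and II},\qquad b^T(z_i-z_j-z_k+z_l)\ \text{ in Model III},$$

over all choices of subscripts. Numbers $u_1,\dots,u_k$ form a *Sidon set* if the differences $u_i-u_j$, $i\ne j$, are all distinct. We call the pattern *untied* if the $b^Tz_i$ are distinct (Models I and II) or form a Sidon set (Model III).

"Almost every" refers to Lebesgue measure on continuous coordinates and counting measure on discrete ones.

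**Theorem 2.1 (Rank form).** *Let $h$ be a Fisher consistent kernel of any order in Model I, II or III. For all $b,b'\in\mathcal B$,*

$$h(b;\mathbf o)=h(b';\mathbf o)\quad\text{for almost every }\mathbf o\text{ with }\pi(b,\mathbf z)=\pi(b',\mathbf z).$$

*Thus there is a function $h^*$ such that, for each $b$, $h(b;\mathbf o)=h^*\{\pi(b,\mathbf z);\mathbf o\}$ almost everywhere.*

No continuity in $b$ and no invariance under transformations of the response are assumed. The next result describes how the kernel changes when the pattern changes.

**Theorem 2.2 (Pairwise comparisons).** *Let $h$ be a Fisher consistent kernel of any order in Model I or II. For all $b,b'\in\mathcal B$, almost everywhere,*

$$h(b';\mathbf o)-h(b;\mathbf o)=\sum_{i,j}w_{ij}\,\psi(o_i,o_j)\,I\{b^T(z_i-z_j)<0<b'^T(z_i-z_j)\}.\tag{5}$$

*The weight $w_{ij}$ may depend on $b,b',\mathbf z$ and the responses of the other subjects. It does not depend on the responses of subjects $i$ and $j$, except through $v_i\wedge v_j$ in Model II.*

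At order two we obtain a necessary and sufficient condition.

**Theorem 2.3 (Order two).** *In Model I or II, a kernel of order two is Fisher consistent if and only if, for each $b$, almost everywhere,*

$$h(b;o_1,o_2)=h_0(o_1,o_2)+w\,\psi(o_1,o_2)\operatorname{sgn}\{b^T(z_1-z_2)\}.$$

*Here $h_0$ and $w$ do not depend on $b$, and $w\ge0$ is symmetric in $(z_1,z_2)$. In Model I, $w=w(z_1,z_2)$. In Model II, $w=w(v_1\wedge v_2,z_1,z_2)$ and is nonincreasing in its first argument.*

These theorems rest on a property of the $k$-sample problem. Let $(T_i,A_i)$, $i\le m$, be iid. The label $A_i\in\{1,\dots,k\}$ has probabilities $p$, and $T_i=\gamma(u_{A_i}+\varepsilon_i)$ with $\varepsilon_i$ independent of $A_i$. Write $E_u$ for expectation, suppressing $(\gamma,F,p)$.

**Theorem 2.4 (Completeness).** *Consider bounded symmetric Borel functions $D$ on $([-R,R]\times\{1,\dots,k\})^m$, $R>1$, in either of two cases:*

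*(a) $u^0_1,\dots,u^0_k$ are distinct, and $D$ depends on each $t_i$ only through $t_i\wedge(R-1)$;*

*(b) $u^0_1,\dots,u^0_k$ form a Sidon set.*

*There are a constant $K$, a neighborhood of $u^0$, and a finite set $\mathcal E$ of pairs $(F,p)$ with $F$ as in A2, none depending on $D$ or $R$, such that*

$$\|D\|_\infty\le K\sup_{\gamma}\max_{(F,p)\in\mathcal E}|E_uD|\tag{6}$$

*for every $u$ in that neighborhood. The norm is the essential supremum, and $\gamma$ ranges over the maps into $[-R,R]$ that satisfy A3.*

For $m\ge4$ the conditions on $u^0$ are necessary. A repeated value gives a nonzero statistic with mean zero through $\psi$. A repeated difference does so through the first factor of (3). Part (a) shows that censoring at a single time destroys all identities of the second kind.

## 3. Smoothing, anchors and variable selection

Call a kernel *trivial* if $h(b;\cdot)=h(b';\cdot)$ almost everywhere for all $b,b'$.

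**Corollary 3.1 (No smooth kernel).** *In each of Models I–III:*

*(a) A Fisher consistent kernel of order one is trivial.*

*(b) A Fisher consistent kernel that is continuous in $b$, in particular one that is concave in $b$, is trivial.*

*(c) Let $h_1,h_2,\dots$ be kernels of one order, uniformly bounded on compact sets. Suppose that $\liminf_nE_P\{h_n(\beta)-h_n(b)\}\ge0$ for all $\beta,b$ and $P\in\mathcal P_\beta$. Then $\int_B\{h_n(b)-h_n(b')\}\to0$ for every bounded Borel set $B$ on which $b$ and $b'$ have the same pattern.*

The bandwidth of the sigmoid in [1] must therefore tend to zero, and no other smooth surrogate of fixed form removes this need. By (c), every weak limit of a bounded approximation scheme that is Fisher consistent in the limit again has the rank form.

We next remove the continuous anchor.

**Corollary 3.2 (Finite designs).** *Fix distinct points $\mathbf z=(z_1,\dots,z_k)$. Replace A1 by the requirement that $Z$ takes values among these points and that $C$ given $Z$ has a bounded density with compact support. Suppose that (4) holds for this class.*

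*If $P\in\mathcal P_\beta$ and $\pi(\beta,\mathbf z)$ is untied, then $H_P$ is maximized by every $b$ with $\pi(b,\mathbf z)=\pi(\beta,\mathbf z)$, whatever the order of $h$.*

*Suppose also that every $z_a$ has positive probability. In Model III, these are the only maximizers for kernel (3). The same holds for kernel (2) in Models I and II, provided that $\psi\ne0$ with positive probability for each pair of design points.*

For example, let $Z$ take the values $(0,0)$, $(1,0)$ and $(3,1)$. The indices are $0$, $1$ and $3+\theta$, and in all three models their pattern is constant over $\theta>-1$. When the true coefficient lies in this range, every Fisher consistent population criterion is flat on it. Only the penalty could then decide whether the second covariate is selected.

In Model III the coefficient is nevertheless identified. The quantile map from the first design point to the second is $t\mapsto\gamma\{g(t)+1\}$, and the map to the third is $t\mapsto\gamma\{g(t)+3+\theta\}$. Comparing their iterates places $3+\theta$ among the rationals. Arguments of this kind go back to Levine [17]. The failure in this example is thus a limitation of U-estimation.

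## 4. Asymptotic properties

Fix $P\in\mathcal P_\beta$ satisfying A1–A3, with $\beta=(1,\theta_0^T)^T$. Fix a compact convex set $\Theta_0\subset\Theta$ with $\theta_0$ in its interior. We index the kernel by $\theta$ and use its bounded rank-form version on $\Theta_0$, constructed in Appendix B. This changes each $h(\theta;\cdot)$ only on a null set.

Put $\tau(o,\theta)=Eh(\theta;o,O_2,\dots,O_m)$. We assume:

- **B1** $\theta_0$ is the only maximizer of $H_P$ on $\Theta_0$.
- **B2** For $P$-almost every $o$, $\tau(o,\cdot)$ is differentiable at $\theta_0$. Moreover, $H_P(\theta_0+x)=H_P(\theta_0)-x^TJx/2+o(\|x\|^2)$ with $J$ positive definite.

Let $\varphi=m\nabla_\theta\tau(O,\theta_0)$ and $\Sigma=J^{-1}E(\varphi\varphi^T)J^{-1}$.

**Theorem 4.1 (Asymptotic normality).** *Let $h$ be Fisher consistent in Model I, II or III, and suppose that B1 and B2 hold. Any measurable maximizer $\hat\theta$ of $H_n$ over $\Theta_0$ satisfies $\sqrt n(\hat\theta-\theta_0)\to N(0,\Sigma)$ in distribution.*

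The method of proof is Sherman's [3, 18]. Theorem 2.1 makes the required entropy and Lipschitz conditions automatic, so they need not be checked one kernel at a time.

Now consider Model II, and assume $\int f'^2/f<\infty$. Let $U=\beta^TZ$, and let $W$ consist of the last $d$ coordinates of $Z$. Let $\lambda$ be the hazard of $\varepsilon$, and define

$$\ell(t,u)=-(\lambda'/\lambda)\{g(t)-u\},\qquad\bar W(t,u)=E(W\mid U=u,V\ge t),$$

$$I_*=E\big[\Delta\,\ell(V,U)^2\{W-\bar W(V,U)\}^{\otimes2}\big].$$

This is the information for $\theta$ when the conditional distribution of $T$ is an unspecified function of $U$.

**Theorem 4.2 (Variance bound).** *In Model II, suppose that $\int f'^2/f<\infty$. Every Fisher consistent kernel satisfying B1 and B2 has*

$$E(\varphi\mid T,U)=0\qquad\text{and}\qquad\Sigma\succeq I_*^{-1}.$$

Thus no such U-estimate can use the additive structure of (1) to improve on the single-index bound. The resulting loss is unbounded.

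**Proposition 4.3.** *Let $d=1$ and $\theta_0\notin\{0,1\}$, and fix $\gamma$ and $F$ as above. There are distributions $P_\sigma\in\mathcal P_\beta$ in Model II for which $I_*=O(\sigma^2)$ as $\sigma\to0$, while the efficient information for $\theta$ stays bounded away from zero. Hence the efficiency at $P_\sigma$ is $O(\sigma^2)$, uniformly over all kernels covered by Theorem 4.2.*

## 5. Discussion

The indicator that recurs in U-estimation is forced by Fisher consistency. Its discontinuity, its limited resolution on discrete designs, and its loss of information under censoring cannot be removed by raising the order or changing the kernel.

The results also indicate which routes remain open. One can restrict the covariate distribution, as in [9, 10], or estimate nuisance parameters jointly, as in [11]. One can also let the order grow with $n$. Our theorems do not apply to these methods.

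Three matters are not settled here. For $m>2$ our conditions are necessary, and we do not give a sufficient sign condition on the weights. We have not classified the jumps in Model III. Finally, we do not claim that the bound of Theorem 4.2 is attained.

## Appendix A. Proof of Theorem 2.4

We borrow three classical devices: polarization [19], the cancellation that makes Lie brackets orthogonal to shuffles [20], and the use of Ramsey's theorem to reduce a function to one that depends only on order [21].

**Step 1: a finite experiment.** In Steps 1–3 take $u=u^0$. Let $\rho=\max_au_a-\min_au_a$ and $s_l=l(2\rho+3)$ for $l\ge1$. Place a marker $*$ at each of $s_1,\dots,s_m$, and a letter $e_{A_i}$ at $X_i=u_{A_i}+\varepsilon_i$. Reading from left to right gives a word with $m$ letters and $m$ markers.

Let $\mathcal W$ be the real vector space with these words as a basis. In case (a), identify words that differ only in the order of the letters after the last marker. The law of the random word is a vector $\mu(u,F,p)\in\mathcal W$. Let $\mathcal L$ be the span of these vectors as $F$ and $p$ vary. We claim that $\mathcal L=\mathcal W$.

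For $x\in\mathbb R^m$, let $\operatorname{word}(x,a)$ be the word obtained by placing $e_{a_i}$ at $x_i+u_{a_i}$. Put

$$S_p(x)=\sum_{a\in\{1,\dots,k\}^m}p_{a_1}\cdots p_{a_m}\operatorname{word}(x,a).$$

This function is symmetric, and $\mu(u,F,p)=\int S_p\,dF^{\otimes m}$. The distributions allowed by A2 form a convex set, so polarization gives $\int S_p\,dF_1\cdots dF_m\in\mathcal L$.

Let $F_i$ tend to the point mass at $x_i$. Since $\mathcal L$ is closed, $S_p(x)\in\mathcal L$ whenever no labeling puts two symbols at the same position.

**Step 2: brackets.** Take all $p_a>0$. Divide the coordinates into blocks, with each coordinate of block $l$ within distance one of some $s_l-u_a$. The letters of that block lie within $\rho+1$ of $s_l$ under every labeling. Hence $S_p(x)$ is the concatenation product of the contributions of the blocks, and we may form linear combinations in each block separately.

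Write $[P,Q]=PQ-QP$. Choose $1>\eta_1>\dots>\eta_m>0$, with $2\eta_1$ smaller than every gap between distinct numbers of the form $u_a-u_{a'}$. We use three kinds of blocks.

*A block at a marker.* Fix labels $a_1,\dots,a_j$, with $j\ge0$. Set $x_i=s_l-u_{a_i}+\xi_i\eta_i$, and sum over $\xi\in\{-1,1\}^j$ with coefficient $\prod_i(-\xi_i)$. The labeling $a$ contributes a positive multiple of

$$\operatorname{ad}_w(*)=[e_{a_1},[e_{a_2},\dots,[e_{a_j},*]\dots]],\qquad w=e_{a_1}\cdots e_{a_j}.$$

For any other labeling $a'$, let $i$ be the largest subscript with $a'_i\ne a_i$. Letter $i$ is at distance $\eta_i$ from the center $s_l+u_{a'_i}-u_{a_i}$, which is not $s_l$. Any other letter with this center has a smaller subscript, and hence a larger offset. Reversing $\xi_i$ therefore leaves the word unchanged, so these terms cancel in pairs.

*A singleton beyond the last marker.* This contributes $e(p)=\sum_ap_ae_a$.

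*A larger block beyond the last marker, in case (b).* Fix $a_1,\dots,a_j$ with $j\ge2$ and $a_{j-1}\ne a_j$. Set $x_j=s_l-u_{a_j}$, and treat $x_1,\dots,x_{j-1}$ as above.

Consider the displacements $u_{a'_i}-u_{a_i}$ of a labeling $a'$. If they are not all equal, take the largest $i$ whose displacement differs from that of $j$. Reversing $\xi_i$ again cancels the terms in pairs. If they are all equal, then

$$u_{a'_{j-1}}-u_{a'_j}=u_{a_{j-1}}-u_{a_j}\ne0.$$

The Sidon property gives $a'_j=a_j$, so the common displacement is zero and $a'=a$. The block thus contributes a positive multiple of $[e_{a_1},[\dots,[e_{a_{j-1}},e_{a_j}]\dots]]$.

Consequently $\mathcal L$ contains every product with $m$ letters of the form

$$\operatorname{ad}_{w_1}(*)\cdots\operatorname{ad}_{w_m}(*)\;e(p)^r\,L_1\cdots L_q,\tag{A.1}$$

where the $L_i$ are nested brackets of at least two letters, and $q=0$ in case (a).

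**Step 3: spanning.** As $p$ varies, the powers $e(p)^r$ span the symmetrized products of $r$ letters. In case (a), these represent all words after the last marker.

In case (b), the products $e(p)^rL_1\cdots L_q$ span all words in the letters. Indeed, reordering a product of homogeneous Lie polynomials changes it by products with fewer factors. By induction on the number of factors, we may therefore move the single letters to the front and symmetrize them. By the Jacobi identity, each remaining factor is a combination of nested brackets.

In both cases, then, (A.1) shows that $\mathcal L$ contains $\operatorname{ad}_{w_1}(*)\cdots\operatorname{ad}_{w_m}(*)w_{m+1}$ for any words $w_i$ of total length $m$. This element equals $w_1*\cdots w_m*w_{m+1}$ plus a combination of words with fewer pairs in which a letter precedes a marker. Induction on the number of such pairs proves $\mathcal L=\mathcal W$.

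Choose a finite set $\mathcal E$ for which the vectors $\mu(u^0,F,p)$ form a basis. Keep the markers fixed. By continuity in $u$, there is a $K$ such that

$$\max|\bar D|\le K\max_{\mathcal E}|E_u\bar D|\tag{A.2}$$

for all $u$ near $u^0$ and every function $\bar D$ of the word that respects the identification made in case (a).

**Step 4: arbitrary functions.** Assume $|D|\le1$, and fix $u$ as in (A.2) and $\eta>0$. Fix labels $a_1,\dots,a_m$ and a Lebesgue point $-R<t_1<\dots<t_m<R$ of $D((\cdot,a_i)_{i\le m})$. Choose $t_{m+1}$ strictly between $\max(t_m,R-1)$ and $R$.

The markers divide the line into $m+1$ open bins. Choose $N$ disjoint compact cells in each bin, sufficiently short and covering sufficiently much probability. For every $(F,p)\in\mathcal E$, the law of $(X_i,A_i)_{i\le m}$ is then within $\eta$, in total variation, of a law with two properties. The $X_i$ fall in distinct cells, and they are independent and uniform given their cells and labels.

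For small $\delta$, divide each $[t_l-\delta,t_l+\delta]$ into $2N'$ equal closed pieces and keep alternate ones. Color each set of $m$ distinct pieces as follows. For each assignment of labels to the pieces, taken in increasing order, record the average of $D$ over their product, rounded down to a multiple of $\eta$. The number of colors is bounded independently of $N'$ and $\delta$.

The product Ramsey theorem [22] says that, for any coloring of $\prod_l\binom{S_l}{m_l}$ with a given number of colors, sufficiently large sets $S_l$ have subsets of size $N$ on which the color is constant. Apply it once for each decomposition $m=m_1+\dots+m_{m+1}$. For a suitable $N'$ not depending on $\delta$, we obtain $N$ pieces near each $t_l$ among which the color depends only on the decomposition.

Let $\gamma$ satisfy A3, take values in $[-R,R]$, and map the cells of bin $l$ affinely and in order onto the selected pieces near $t_l$. A word specifies a decomposition and a sequence of labels. Define $\bar D$ at that word as the corresponding average of $D$, using the first $m_l$ selected pieces near $t_l$. In case (a), $\bar D$ does not depend on the order in the last bin, because those pieces lie beyond $R-1$.

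By construction $|E_uD-E_u\bar D|\le5\eta$ on $\mathcal E$. Hence (A.2) gives

$$|\bar D(e_{a_1}*\cdots e_{a_m}*)|\le K\sup_\gamma\max_{\mathcal E}|E_uD|+5K\eta.$$

The value of $\bar D$ on the left is an average over a fixed fraction of a cube shrinking to the Lebesgue point. It therefore tends to $D((t_i,a_i)_{i\le m})$ as $\delta\to0$. Letting $\eta\to0$ and using the symmetry of $D$ proves (6). ∎

## Appendix B. Proofs of Theorem 2.1 and the corollaries

**Theorem 2.1.** Fix $b_0\ne b_1$ in $\mathcal B$, and let $\mathcal Q$ be the set of their rational convex combinations. For $b,b'\in\mathcal Q$, regard $D=h(b')-h(b)$ as a function $D(\mathbf t,\mathbf c,\mathbf z)$ of the latent variables.

Given $(\mathbf c,\mathbf z)$, let $\nu_a^\delta$ be uniform on the ball of radius $\delta<1$ about $(c_a,z_a)$. Put

$$D^\delta((t_i,a_i)_{i\le m})=\int D(\mathbf t,\mathbf c',\mathbf z')\prod_i\nu_{a_i}^\delta(dc'_i,dz'_i).$$

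Let $\delta\to0$ along a fixed sequence. By the Lebesgue differentiation theorem and Fubini's theorem, almost every $(\mathbf c,\mathbf z)$ satisfies

$$D^\delta((t_i,i)_{i\le m})\to D(\mathbf t,\mathbf c,\mathbf z)\quad\text{for almost every }\mathbf t\text{ and all }b,b'\in\mathcal Q.\tag{B.1}$$

Fix such a point, and take $R>2+\max_a|c_a|$. In Models I and II, $D^\delta$ depends on $t_i$ only through $t_i\wedge(R-1)$.

Suppose that $b_0$ and $b_1$ have the same untied pattern at $\mathbf z$; tied patterns occur only on a null set. The whole segment then has this pattern. Theorem 2.4 therefore applies at $u(b)=(b^Tz_a)_{a\le m}$ for every $b$ on the segment. Work within one of its neighborhoods, with the associated $K$ and $\mathcal E$.

Give $(C,Z)$ the distribution $\sum_ap_a\nu^\delta_a$. Shifting $f$ by $s$ changes it by at most $|s|\int|f'|$ in $L^1$. So replacing each index by its value at the center of its ball changes an expectation by $O(\delta)$. Apply (4) first with true coefficient $b$ and then with true coefficient $b'$. Uniformly over $\gamma$ and $\mathcal E$, this gives

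$$E_{u(b)}D^\delta\le O(\delta),\qquad E_{u(b')}D^\delta\ge-O(\delta).$$

The same shift bound shows that the two expectations differ by at most $L\|b-b'\|\,\|D^\delta\|_\infty$, where $L$ depends only on $m$, $\mathbf z$ and $\mathcal E$. By (6),

$$\|D^\delta\|_\infty\le KL\|b-b'\|\,\|D^\delta\|_\infty+O(\delta).\tag{B.2}$$

If $KL\|b-b'\|\le1/2$, then $\|D^\delta\|_\infty=O(\delta)$. Since $R$ can be arbitrarily large, (B.1) gives $D(\cdot,\mathbf c,\mathbf z)=0$ almost everywhere. By compactness, finitely many such steps in $\mathcal Q$ join $b_0$ to $b_1$. This proves the first assertion.

For the second, take a dense sequence $b_j$ in $\mathcal B$. Set $h^*(\pi;\mathbf o)=h(b_j;\mathbf o)$ for the first $j$ with $\pi(b_j,\mathbf z)=\pi$, and zero if there is none. An untied pattern is locally constant in $b$, so this function has the required property. Using a sequence dense in $\{1\}\times\Theta_0$ gives the version used in Section 4, which is bounded on the support of $P^m$. ∎

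**Corollary 3.1.** For (a), there is only one pattern when $m=1$.

For (b), at almost every $\mathbf o$ the kernel takes finitely many values on a countable dense subset of the connected set $\mathcal B$. Continuity makes it constant.

For (c), any subsequence has a further subsequence along which $h_n(q;\cdot)$ converges locally in the weak-star sense for every rational convex combination $q$ of $b$ and $b'$. The limits satisfy (4) for these coefficients, which is all that the preceding proof used. ∎

**Corollary 3.2.** Repeat the proof with $k$ labels. Let $\nu_a$ be the conditional law of $(C,Z)$ given $Z=z_a$ under $P$, chosen to be any admissible law if $z_a$ has probability zero. The $O(\delta)$ terms are now absent. Thus (B.2) shows that the averaged kernel, and hence $H_P$, is constant along each segment with a constant untied pattern.

For the converse, given the covariates, the first factor of (3) has mean $\omega(u_1-u_2)-\omega(u_3-u_4)$. Here $\omega(s)=E\operatorname{sgn}(s+\varepsilon_1-\varepsilon_2)$ is strictly increasing. In Model II, almost surely,

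$$\psi(O_1,O_2)=\operatorname{sgn}(T_1\wedge c-T_2\wedge c),\qquad c=C_1\wedge C_2.\tag{B.3}$$

In Models I and II, the conditional mean of $\psi$ therefore has the sign of $u_1-u_2$, strictly so under the stated proviso. In each case the criterion is maximal exactly when all signs agree with those under $\beta$. ∎

## Appendix C. Proofs of Theorems 2.2 and 2.3

**Theorem 2.2.** Keep the notation of Appendix B. The vectors $b_0,b_1$ are linearly independent. For almost every $\mathbf z$, therefore, pairs change order one at a time along the segment, and each discordant pair changes order once. By Theorem 2.1, $h(b_1)-h(b_0)$ is the sum of the corresponding jumps.

Consider one crossing, say of subjects 1 and 2 at the coefficient $\beta$. Choose $b^-,b^+\in\mathcal Q$ on either side of $\beta$ and within distance $\eta$ of it. For small $\eta$, Theorem 2.1 shows that the jump $D=h(b^+)-h(b^-)$ at $(\mathbf c,\mathbf z)$ does not depend on this choice, for almost every $\mathbf t$.

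At $\beta$ we have $u_1=u_2$, while $u_2,\dots,u_m$ are distinct. Merge the first two groups by using labels $2,\dots,m$ and giving label 2 the measure $r\nu_1^\delta+(1-r)\nu_2^\delta$. Call the resulting average $D^{\delta,r}$.

Under either $b^-$ or $b^+$, the index in group $a$ is $u_a+O(\eta+\delta)$. The two inequalities from (4) thus give $|E_uD^{\delta,r}|=O(\eta+\delta)$. By Theorem 2.4(a), $\|D^{\delta,r}\|_\infty=O(\eta+\delta)$.

Evaluate $4D^{\delta,1/2}-D^{\delta,0}-D^{\delta,1}$ at the labels $(2,2,3,\dots,m)$. Only the two cross terms remain. Letting $\delta\to0$ and then $\eta\to0$ yields

$$D(t_1,t_2,t_3,\dots;\mathbf c,\mathbf z)=-D(t_2,t_1,t_3,\dots;\mathbf c,\mathbf z)\tag{C.1}$$

almost everywhere. In Model I this says that $D=w(y_1-y_2)$.

In Model II, fix $\mathbf z$ and the other responses, and write the jump as $D_{\Delta_1\Delta_2}(v_1,v_2)$. Let $s<t$ be the two latent times. Apply (C.1) in the following regions.

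- If $s<c_1,c_2<t$, then $D_{01}(c_1,s)=-D_{10}(s,c_2)$. Both sides must therefore equal a function $w(s)$ of $s$ alone.
- If $s<c_1<t<c_2$, then $D_{11}(s,t)=-w(s)$. Interchanging the subjects gives $D_{11}(t,s)=w(s)$.
- If $c_1,c_2<s$, then $D_{00}(c_1,c_2)=0$.
- If $c_1<s<t<c_2$, then $D_{01}(c_1,s)=-D_{01}(c_1,t)$. Comparing three times shows that both sides vanish. Similarly $D_{10}(s,c_2)=0$ for $s>c_2$.

Together these give $D=w(v_1\wedge v_2)\psi$. Summing the jumps proves (5). ∎

**Theorem 2.3.** For sufficiency, the conditional mean of $w\psi$ must agree weakly in sign with $u_1-u_2$. This is immediate in Model I. In Model II it follows from (B.3), on writing a nonnegative nonincreasing weight as a mixture of indicators $I(t\le c')$.

For necessity, Theorems 2.1 and 2.2 give the displayed form. We set $w=0$ for pairs whose order is constant on $\mathcal B$. It remains to prove the sign and monotonicity conditions.

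Take $b,b'$ in a countable dense set, with $b^T(z_1-z_2)<0<b'^T(z_1-z_2)$. Apply (4) with true coefficient $b'$ and design $(\nu_1^\delta+\nu_2^\delta)/2$. By (C.1), pairs from the same ball contribute $O(\delta)$. Hence, for almost every such $(\mathbf c,\mathbf z)$,

$$E(w\psi\mid\mathbf c,\mathbf z)\ge0\quad\text{for all }F\text{ and }\gamma.$$

This proves $w\ge0$ in Model I.

In Model II, put $\omega(t)=w(t,z_1,z_2)I(t\le c_1\wedge c_2)$ and $\bar F=1-F$. Location and scale can be absorbed into $F$ and $\gamma$. Thus, for every $s>0$,

$$\int\omega\{\gamma(x)\}\{f(x)\bar F(x-s)-f(x-s)\bar F(x)\}\,dx\ge0.$$

Dividing by $s$ and letting $s\to0$ gives $\int\omega(\gamma)(f^2+\bar Ff')\ge0$.

Take $f=(1-\alpha)f_M+\alpha f_1$, where $f_M$ is the $N(0,M^2)$ density. Let $M\to\infty$, divide by $\alpha$, and let $\alpha\to0$. This gives $\int\omega(\gamma)f_1'\ge0$.

For Lebesgue points $t<t'$ of $\omega$, choose $\gamma(x)=t+\delta x$ on $[-N,-1/N]$ and $\gamma(x)=t'+\delta x$ on $[1/N,N]$, with range in $[t-1,t'+1]$. Letting $\delta\to0$ and then $N\to\infty$ gives $\omega(t)\ge\omega(t')$. Now $\omega$ vanishes beyond $c_1\wedge c_2$, which can be arbitrarily large. Hence $w$ has a nonnegative nonincreasing version. ∎

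## Appendix D. Proofs for Section 4

**Theorem 4.1.** The kernel is a finite sum of fixed bounded functions, each multiplied by indicators of the signs of linear forms in $b$. It is therefore a bounded Euclidean class, and so are its Hoeffding components [18].

Each linear form in the pattern that is not identically zero involves at least two subjects. By A1, given $Z_1$, the patterns at $\theta$ and $\theta'$ differ with probability $O(\|\theta-\theta'\|)$, uniformly. Hence $\tau(o,\cdot)$ is uniformly Lipschitz, and $h(\theta;\cdot)$ is continuous in $L^2(P^m)$.

Let $M_n(\theta)$ be the sample mean of $m\tau(O_i,\theta)-(m-1)H_P(\theta)$. Both $H_n$ and $M_n$ converge uniformly to $H_P$, so their maximizers are consistent by B1.

A bounded Euclidean degenerate U-process of order $j$ is uniformly $O_p(n^{-j/2})$. Under $L^2$ continuity, its increments over shrinking neighborhoods are $o_p(n^{-j/2})$ [18, Corollaries 4 and 8]. Thus $H_n-M_n$ varies by $o_p(n^{-1})$ over such neighborhoods, and $\hat\theta$ maximizes $M_n$ up to $o_p(n^{-1})$.

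Theorem 5.23 of [23] applies to consistent near-maximizers of this kind when the criterion is Lipschitz, is differentiable almost surely at $\theta_0$, and has a mean with a nonsingular quadratic expansion. It gives

$$\sqrt n(\hat\theta-\theta_0)=J^{-1}n^{-1/2}\sum_i\varphi(O_i)+o_p(1).\qquad∎$$

**Theorem 4.2.** Put $D_s=h(\theta_0+sy)-h(\theta_0)$. By (5), $D_s$ is a sum of bounded terms, each antisymmetric in a pair $(T_i,T_j)$. Each term is supported on a covariate event of probability $O(s)$, on which $|U_i-U_j|=O(s)$.

Let $a(t,u)$ be bounded and Lipschitz. Condition on the covariates and censoring times, and multiply the $(i,j)$ term by $\sum_la(T_l,U_l)$. Replace $U_j$ by $U_i$, both in $a$ and in the law of $T_j$. This changes the conditional mean by $O(s)$ and, by antisymmetry, makes it zero. Therefore

$$O(s^2)=E\Big\{D_s\sum_la(T_l,U_l)\Big\}=s\,y^TE\{\varphi\,a(T,U)\}+o(s).$$

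It follows that $E(\varphi\mid T,U)=0$.

Next let the true parameter be $\theta_0+sx$, with everything else fixed. The latent score is $\dot l=-(f'/f)(\varepsilon)W$. The conditional density has a first-order expansion in $L^1$, uniformly in the covariates. Since $D_s$ is supported on a covariate event of probability $O(s)$,

$$s^{-2}E_{\theta_0+sx}D_s\to-\tfrac12y^TJy+y^TE(\varphi\dot l^T)x.$$

By (4), the limit is maximized at $y=x$, for every $x$. Hence $J=E(\varphi S^T)$, where $S=E(\dot l\mid O)$.

Let $M$ be the counting-process martingale of the observed failure. The hazard form of the score is $S=\int\ell(t,U)W\,dM(t)$, and $E\ell(T,U)^2=\int f'^2/f$ [24].

For bounded $r$, optional stopping shows that $\int r(t,U)\,dM(t)$ is the conditional expectation, given $O$, of its uncensored counterpart. That counterpart is a function of $(T,U)$, so the integral is orthogonal to $\varphi$. By truncation, the same holds whenever $E\{\Delta\,r(V,U)^2\}<\infty$. Thus

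$$J=E(\varphi S_*^T),\qquad S_*=\int\ell(t,U)\{W-\bar W(t,U)\}\,dM(t).$$

Since $E(S_*S_*^T)=I_*$ and $J$ is nonsingular, $I_*$ is nonsingular. The matrix Cauchy–Schwarz inequality gives $E(\varphi\varphi^T)\succeq JI_*^{-1}J$. ∎

**Proposition 4.3.** Let $Z=Z^0+\sigma\xi$, with $0<\sigma\le1$. Here $Z^0$ is uniform on $\{(0,0),(1,0),(0,1)\}$, and $\xi$ is independent and uniform on the unit disc. Choose $B$ with $2|U|\le B$ for all $\sigma$. Let $C$ be independent of $Z$ and uniform on an interval to the right of $\gamma(B)$.

For small $\sigma$, $U$ determines $Z^0$. Then $|W-\bar W|\le2\sigma$, so $I_*=O(\sigma^2)$.

To bound the efficient information, let $(U',W')$ be an independent copy of $(U,W)$, and let a subscript $c$ denote centering at the mean. For $z$ with index $u$ and second coordinate $w$, put

$$\Psi(x,z)=E\{(u_cW'_c-U'_cw_c)\,I(u+U'\le x)\}.$$

This function is bounded uniformly in $\sigma$ and vanishes for $|x|>B$. Antisymmetry, centering and direct integration give, respectively,

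$$E\Psi(x,Z)=0,\qquad E\Psi(x+U,Z)=0,\qquad E\int\Psi(x,Z)W\,dx=\det\operatorname{Cov}(U,W).\tag{D.1}$$

Define

$$\Xi=\int\frac{\chi(t,Z)}{P(V\ge t\mid Z)}\,dM(t),\qquad\chi(t,z)=\int_{g(t)}^\infty\frac{\Psi(x,z)}{\lambda(x-u)}\,dx.$$

The integrand vanishes beyond $\gamma(B)$, and the denominator is bounded below up to that time. So $E\Xi^2$ is bounded uniformly in $\sigma$.

A smooth perturbation of $(g,F,\theta)$ changes the conditional cumulative hazard, at $x=g(t)$, by

$$\dot\Lambda=\lambda(x-u)\{r_1(x)+r_2(x-u)-\dot\theta w\}$$

for some functions $r_1,r_2$. The covariance of its score with $\Xi$ is $E\int\chi\,d\dot\Lambda$. By Fubini's theorem and (D.1), this equals $-\dot\theta\det\operatorname{Cov}(U,W)$. Scores for the law of $(C,Z)$ are orthogonal to integrals against $M$.

Thus $\Xi$ is orthogonal to every nuisance score. By Cauchy–Schwarz, the efficient information is at least $\{\det\operatorname{Cov}(U,W)\}^2/E\Xi^2$. This stays bounded away from zero because the three values of $Z^0$ are not collinear. ∎
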